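# Minimax analysis of fuzzy regression discontinuity designs when censoring depends on compliance type

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fuzzy regression discontinuity (RD) designs with censored outcomes are usually analyzed as if censoring were unrelated to latent compliance type. We determine how far this assumption can be relaxed for the complier effect on a restricted mean. Within each type, censoring is assumed independent of the lifetimes and the forcing variable, and unaffected by treatment. The censoring hazards of the types differ by order $\epsilon$, those of compliers and never-takers do not cross, and never-takers are not rare. Assuming smoothness of mean functions and type probabilities only, we find the minimax risk up to constants. If always-takers are common, there is an error of order $\epsilon$ that no sample size removes. If they are absent, censored data can be polynomially more informative than uncensored data. In that case, for fixed $\epsilon>0$ and a fixed first stage, the rate $n^{-2/5}$ is attained even when the never-takers' mean jumps at the cutoff. The upper bounds use a transformation that is unbiased under two censoring laws at once, tuned to the parameters of the class.

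## 1 Introduction

In a fuzzy RD design, crossing a cutoff changes the probability of treatment. The population consists of compliers, always-takers and never-takers (Angrist, Imbens and Rubin, 1996). The jump in the mean response, divided by the jump in the treatment probability, is the average effect for compliers at the cutoff (Hahn, Todd and Van der Klaauw, 2001). This ratio is hard to estimate when the first stage is weak (Feir, Lemieux and Marmer, 2016; Noack and Rothe, 2024).

Cho, Hu and Ghosh (2019) extend the design to censored lifetimes. They smooth a censoring unbiased transformation of the response and obtain the rate $n^{-2/5}$. Their Condition 2 makes censoring independent of the lifetimes, the forcing variable and the treatment. Schuessler et al. (2026) allow censoring to depend on observed covariates. Neither setting covers dropout that depends on compliance type. Such dropout is plausible in the prostate cancer screening trial that both papers study, since a man who would refuse a biopsy may also be more likely to leave the study.

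Missingness that is ignorable only within compliance types was introduced for randomized trials by Frangakis and Rubin (1999). Liu, Wruck and Li (2023) study principal strata with censored lifetimes, and Crommen, Beyhum and Van Keilegom (2025) treat dependent censoring of compliers through a parametric copula. Kennedy and Small (2017) show that knowledge of one-sided noncompliance can improve efficiency when data are missing. Auxiliary variables and secondary outcomes are known to be informative about latent strata (Ding et al. 2011; Mealli and Pacini, 2013; Jiang and Ding, 2021). We borrow this last idea and use the censoring time as the auxiliary variable. To our knowledge, the minimax rate of the resulting RD problem has not been determined.

In this paper, we obtain that rate under the conditions of Section 3. Let $\delta$ and $\alpha$ be the orders of the complier and always-taker shares, and let $\epsilon$ be the order of the gap between censoring hazards. Suppose the mean functions have two derivatives for compliers and smoothness $s\in[0,2]$ for the other types. The minimax mean absolute error is then of order
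$$
\frac{\epsilon\alpha}{\alpha+\delta}+\min\Big\{1,\ \frac{n^{-s/(2s+1)}}{\delta},\ (n\delta^2\epsilon^2)^{-2/5}+\frac{\alpha}{\alpha+\delta}\Big\}.
$$
A departure from random censoring can therefore help or hurt, depending on whether $\alpha$ is below or above $n^{-s/(2s+1)}$. The censoring hazards are unknown and need not be continuous.

Section 2 reviews the analysis under random censoring, and Section 3 gives the model. Section 4 presents the estimator and the theorems. Section 5 gives examples, and Section 6 discusses limitations. The proofs are in the Supplementary Materials.

## 2 Review of fuzzy RD design under random censoring

Let $W$ be the forcing variable, with cutoff $0$, and let $Z$ be the treatment. The potential responses are $Y^{(0)}$ and $Y^{(1)}$, and $Y=Y^{(Z)}$. Each subject has a type $U\in\{\mathrm{at},\mathrm{nt},\mathrm{co}\}$, for always-taker, never-taker and complier, so that
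$$
Z=I(U=\mathrm{at})+I(U=\mathrm{co})I(W\ge0).
$$
The estimand is
$$
\tau=E(Y^{(1)}-Y^{(0)}\mid U=\mathrm{co},W=0).
$$
Under continuity conditions, $\tau$ is the ratio of the jumps of $E(Y|W=w)$ and $E(Z|W=w)$ at $0$.

With a censoring time $C$, we observe $n$ independent copies of $(\tilde Y,\Delta,Z,W)$, where $\tilde Y=Y\wedge C$ and $\Delta=I(Y\le C)$. Cho, Hu and Ghosh (2019) replace $Y$ by an inverse probability weighted or doubly robust response with the same conditional mean (Fan and Gijbels, 1994; Rubin and Van der Laan, 2007). They then estimate both jumps by local linear regression.

Three features of their model are kept here. Treatment does not affect $C$. The censoring law does not vary with $W$, so it can be estimated from the whole sample; we require this only within types. Finally, derivatives in $w$ are required of mean functions and not of entire survival functions.

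## 3 Extension to type-dependent censoring: data structure and assumptions

We take the response to be the log lifetime, clipped to a fixed follow-up interval and rescaled to $[0,1]$. Thus $Y=1$ means survival to the end of the interval, and $\tau$ is a contrast of restricted means. The censoring time $C>0$ is on the same scale. Any other increasing time scale would serve equally well.

Let $\pi_u(w)=P(U=u|W=w)$. For $t\in[0,1]$, define
$$
\begin{aligned}
B_u(t|w)&=P(U=u,\ Y\ge t\mid W=w),&&u=\mathrm{at},\mathrm{nt},\\
B_z(t|w)&=P(U=\mathrm{co},\ Y^{(z)}\ge t\mid W=w),&&z=0,1.
\end{aligned}
$$
Put $m_j(w)=\int_0^1B_j(t|w)\,dt$, so that $\tau=\{m_1(0)-m_0(0)\}/\pi_{\rm co}(0)$.

Fix $K\ge10$. For $0<\delta\le1/4$, $0\le\alpha\le1/4$, $0\le\epsilon\le1$ and $0\le s\le2$, let $\mathcal P$ be the class of laws satisfying the following conditions.

1. $W$ has a density on $[-1,1]$ with values in $[1/K,K]$. Moreover, $\delta/K\le\pi_{\rm co}\le K\delta$, $\ \alpha/K\le\pi_{\rm at}\le K\alpha$ and $\pi_{\rm nt}\ge1/K$.
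2. Given $U=u$, $C$ is independent of $(Y^{(0)},Y^{(1)},W)$ and has a hazard $\lambda_u\le K$ on $[0,1]$. Moreover, $P(Y^{(z)}=1|U,W)\ge1/K$ for $z=0,1$.
3. The gap $D=\lambda_{\rm co}-\lambda_{\rm nt}$ has constant sign and $\epsilon\le|D|\le K\epsilon$. Moreover, $|\lambda_{\rm co}-\lambda_{\rm at}|\le K\epsilon$.
4. The functions $\pi_{\rm co},m_0,m_1$ have second derivatives bounded by $K\delta$.
5. Each $f\in\{\pi_{\rm at},m_{\rm at},m_{\rm nt}\}$ is Hölder of order $s$. That is, $|f(w)-f(v)|\le K|w-v|^s$ if $s\le1$, and $|f'(w)-f'(v)|\le K|w-v|^{s-1}$ if $s>1$.

The case $\epsilon=0$ is random censoring. When $\epsilon>0$, $C$ and $Y$ are in general dependent given $(W,Z)$. The case $\alpha=0$ is one-sided noncompliance. Condition 4 holds, for some $K$, when $\pi_{\rm co}/\delta$ and the conditional means of compliers have two bounded derivatives. At $s=0$, Condition 5 imposes nothing, so the cutoff may affect noncompliers directly.

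Write $\Lambda_u(t)=\int_0^t\lambda_u$ and $G_u=e^{-\Lambda_u}$. The at-risk functions are $r_u=B_uG_u$ for $u=\mathrm{at},\mathrm{nt}$, and $r_z=B_zG_{\rm co}$ for $z=0,1$. Integrals without limits are over $t\in[0,1]$. The symbols $\lesssim$ and $\asymp$ hide constants that depend only on $K$.

## 4 Proposed Methodology

### 4.1 Transformations that are unbiased under two censoring laws

Let $N(t)=I(\tilde Y\le t,\Delta=0)$. Consider a subject with $P(Y\ge t)=S(t)$ and independent censoring with hazard $\lambda$ and survival function $G$. For bounded $f$,
$$
E\int_0^{\tilde Y}f\,dt=\int fSG\,dt,\qquad E\int f\,dN=\int fSG\lambda\,dt. \tag{1}
$$
The first identity with $f=1/G$ gives the transformation of Leurgans (1987). The second provides another free function, so two censoring laws can be accommodated. For $\epsilon>0$ and $\theta\in\{0,1\}$, put
$$
q_\theta=\theta\int_0^{\tilde Y}\frac{dt}{G_{\rm nt}}+\int\frac{\omega}{D}\,\{dN-I(\tilde Y\ge t)\,d\Lambda_{\rm nt}\},\qquad \omega=\frac1{G_{\rm co}}-\frac{\theta}{G_{\rm nt}}.
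$$
By (1), whatever $S$ is, $q_\theta$ has mean $E(Y)$ under $\lambda_{\rm co}$ and mean $\theta E(Y)$ under $\lambda_{\rm nt}$.

Thus $q_1$ is unbiased for both types that occur among the untreated. It stays bounded as $\epsilon\to0$, because $|\omega|\lesssim\epsilon$ when $\theta=1$. The transformation $q_0$ removes never-takers from the regression function, and their smoothing bias with them. Its size is of order $1/\epsilon$.

To estimate these transformations, let $n\ge3$ and split the sample into three parts of size $\lfloor n/3\rfloor$.

*Part 1.* Compute the Nelson–Aalen estimators of censoring $\hat\Lambda_{\rm tr}$, from subjects with $Z=1$, and $\hat\Lambda_{\rm nt}$, from subjects with $Z=0$ and $W\ge0$. Put $\hat G_j=\exp\{-(\hat\Lambda_j\wedge K)\}$ and $\hat\omega=1/\hat G_{\rm tr}-\theta/\hat G_{\rm nt}$.

If $n\delta\epsilon^2<1$, set $\hat\beta\equiv0$. Otherwise, divide $(0,1]$ into $J=\lceil(n\delta\epsilon^2)^{1/2}\rceil$ equal intervals $I_k$, and let $\hat D_k$ be $J$ times the increment of $\hat\Lambda_{\rm tr}-\hat\Lambda_{\rm nt}$ over $I_k$. On $I_k$, set $\hat\beta=1/\hat D_k$ if $|\hat D_k|\ge\epsilon/2$, and $\hat\beta=0$ if not.

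*Part 2.* Compute a second estimator $\tilde\Lambda_{\rm nt}$ in the same way as $\hat\Lambda_{\rm nt}$.

*Part 3.* For each subject, form
$$
\hat Y=Z\int_0^{\tilde Y}\frac{dt}{\hat G_{\rm tr}}+(1-Z)\Big[\theta\int_0^{\tilde Y}\frac{dt}{\hat G_{\rm nt}}+\int\hat\omega\hat\beta\,\{dN-I(\tilde Y\ge t)\,d\tilde\Lambda_{\rm nt}\}\Big].
$$
Let $\hat\tau^Y$ and $\hat\tau^Z$ be the local linear estimates of the jumps for the responses $\hat Y$ and $Z$. Both use the triangular kernel and the same bandwidth $h$, and both are set to zero if a design matrix is singular. The estimator $\hat\tau_\theta$ is $\hat\tau^Y/\max(\hat\tau^Z,\delta/K)$, clipped to $[-1,1]$.

### 4.2 Minimax theory

Define
$$
\rho=\frac{n^{-s/(2s+1)}}{\delta},\qquad \kappa=(n\delta^2\epsilon^2)^{-2/5},\qquad \eta=\frac{\alpha}{\alpha+\delta},
$$
with $\kappa=\infty$ if $\epsilon=0$. The results hold for every $n\ge3$, so $\delta,\alpha,\epsilon$ and $s$ may vary with $n$.

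**Theorem 1.** *Take $h=n^{-1/(2s+1)}$ for $\hat\tau_1$ and $h=\min(1,\kappa^{1/2})$ for $\hat\tau_0$. Under Conditions 1–5,*
$$
E|\hat\tau_1-\tau|\lesssim\rho+\epsilon\eta,\qquad E|\hat\tau_0-\tau|\lesssim\kappa+\eta .
$$

Let $\mathcal R_n=\inf_{\hat\tau}\sup_{\mathcal P}E|\hat\tau-\tau|$, where the infimum is over all estimators based on the censored data. Let $\mathcal R_n^{\rm unc}$ be the same quantity when $n$ copies of $(Y,Z,W)$ are observed instead.

**Theorem 2.** *For the class defined by Conditions 1–5,*
$$
\mathcal R_n\asymp\epsilon\eta+\min\{1,\rho,\kappa+\eta\},\qquad \mathcal R_n^{\rm unc}\asymp\min\{1,\rho\}.
$$
*In particular, whichever of $\hat\tau_0,\hat\tau_1$ has the smaller bound in Theorem 1 is minimax up to a constant.*

The uncensored rate follows from the classical argument of Stone (1980) and is included as a benchmark. Comparing the two rates gives a threshold for the always-taker share.

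**Corollary 1.** *For the class defined by Conditions 1–5:*

*(i) If $\alpha\le n^{-s/(2s+1)}$, then $\mathcal R_n\asymp\min\{\mathcal R_n^{\rm unc},\ \kappa+\eta\}$.*

*(ii) If $\alpha\ge n^{-s/(2s+1)}$, then $\mathcal R_n\asymp\mathcal R_n^{\rm unc}+\epsilon\eta$.*

### 4.3 Smooth survival functions

The lower bound $\epsilon\eta$ comes from two laws under which every $\pi_u$ and $m_j$ is constant in $w$, and every survival function is continuous in $w$. Hence more derivatives of the means do not remove it. Nor does continuity of the survival functions, which is Condition 3 of Cho, Hu and Ghosh (2019). A quantitative smoothness bound on the survival functions does.

Let $\mathcal P^S\subset\mathcal P$ consist of the laws for which Conditions 4 and 5 also hold with $B_j(t|\cdot)$ in place of $m_j$, for every $t$. Let $\mathcal R_n^S$ be its minimax risk.

**Theorem 3.** *We have $\mathcal R_n^S\lesssim\min\{1,\rho,\kappa+\eta\}$. If $\alpha=0$, then $\mathcal R_n^S\asymp\min\{1,\rho,\kappa\}$. If $\alpha\ge\alpha_0>0$, then $\mathcal R_n^S\asymp\min\{1,\rho\}$, with constants that also depend on $\alpha_0$.*

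## 5 Examples

Suppose that the hazards are distinct positive constants, $\lambda_{\rm nt}=a$ and $\lambda_{\rm co}=b$. Then
$$
q_0=\frac1{b-a}\Big\{(1-\Delta)e^{b\tilde Y}-\frac ab\big(e^{b\tilde Y}-1\big)\Big\}.
$$
Given $Y=y$, this has mean $y$ for a complier and mean $0$ for a never-taker. The censoring time carries information about $U$ that $(Y,Z,W)$ does not contain, which is why censored data can be the more informative.

Table 1 lists special cases of Theorem 2.

| Design | Uncensored data | Censored data |
|---|---|---|
| $\epsilon=0$; $\delta$ fixed; $s=2$ | $n^{-2/5}$ | $n^{-2/5}$ |
| $\alpha,\delta$ fixed; $s=2$ | $n^{-2/5}$ | $\epsilon+n^{-2/5}$ |
| $\alpha=0$; $\delta,\epsilon$ fixed; $s=1$ | $n^{-1/3}$ | $n^{-2/5}$ |
| $\alpha=0$; $\delta,\epsilon$ fixed; $s=0$ | $1$ | $n^{-2/5}$ |
| $\alpha=0$; $\epsilon$ fixed; $\delta\asymp n^{-2/5}$; $s=2$ | $1$ | $n^{-2/25}$ |

*Table 1: Orders of the minimax risk. Fixed parameters are positive.*

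The first row is the setting of Cho, Hu and Ghosh (2019), for a restricted mean. The second shows how far their random censoring condition can be relaxed under two-sided noncompliance: their rate is uniformly attainable if and only if $\epsilon=O(n^{-2/5})$.

Under one-sided noncompliance with $s=2$, we have $\kappa<\rho$ exactly when $\epsilon>\delta^{1/4}$. For fixed $\epsilon>0$, uniform consistency is possible if and only if $\delta n^{1/2}\to\infty$. With random censoring, or with no censoring, it is possible if and only if $\delta n^{2/5}\to\infty$.

## 6 Conclusion

We have found the minimax rate for a fuzzy RD design in which censoring is random only within compliance types. Under one-sided noncompliance, the treated subjects reveal the compliers' censoring law, and random censoring is the least favorable case. With enough always-takers, that law cannot be learned uniformly from smooth means, and random censoring is the most favorable case.

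The results have limitations. The gains use the assumption that, within a type, censoring depends on neither the forcing variable nor the treatment. The estimators are tuned to $(\delta,\alpha,\epsilon,s,K)$, and we have not studied adaptation, confidence intervals or numerical performance. Crossing hazards and unrestricted means are not covered. For the smaller class $\mathcal P^S$, we have not determined the rate in general when $\alpha$ is positive and tends to zero.

# Supplementary Materials

## A Estimation of the censoring hazards

Throughout this section, $n\delta\ge1$. Let $p_{\rm at}(t)=P(U=\mathrm{at},\tilde Y\ge t)$ and $p_{\rm co}(t)=P(U=\mathrm{co},W\ge0,\tilde Y\ge t)$. By Conditions 1 and 2, $p_{\rm at}\asymp\alpha$ and $p_{\rm co}\asymp\delta$ on $[0,1]$. The observed censoring hazard among the treated is
$$
\lambda_{\rm tr}=\frac{p_{\rm at}\lambda_{\rm at}+p_{\rm co}\lambda_{\rm co}}{p_{\rm at}+p_{\rm co}}.
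$$
Define $\Lambda_{\rm tr}$ and $G_{\rm tr}$ accordingly. Condition 3 gives
$$
|\lambda_{\rm tr}-\lambda_{\rm co}|\lesssim\epsilon\eta,\qquad \alpha|\lambda_{\rm tr}-\lambda_{\rm at}|\lesssim\delta\epsilon\eta. \tag{2}
$$

We use the following standard fact (Andersen et al. 1993, Section IV.1). Suppose a group has observed hazard $\lambda$ and $R(t)$ subjects at risk, and let $\hat\Lambda$ be its Nelson–Aalen estimator. Then $\hat\Lambda(t)-\int_0^tI(R>0)\lambda$ is a square integrable martingale with predictable variation $\int_0^tI(R>0)R^{-1}\lambda$.

Call these martingales $M_{\rm tr},M_{\rm nt}$ in Part 1 and $\tilde M$ in Part 2. Put $\zeta_j=\sup_t|M_j(t)|$. Let $\mathcal E_1$ and $\mathcal E_2$ be the events that the risk sets used in Parts 1 and 2, respectively, are nonempty at $t=1$.

**Lemma 1.** *For bounded nonrandom $f$,*
$$
E\Big(\int f\,dM_{\rm tr}\Big)^2\lesssim\frac{\int f^2}{n(\alpha+\delta)},\qquad E\Big(\int f\,dM_{\rm nt}\Big)^2=E\Big(\int f\,d\tilde M\Big)^2\lesssim\frac{\int f^2}{n}.
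$$
*Moreover, $E\zeta_{\rm tr}^2\lesssim1/\{n(\alpha+\delta)\}$, $E\zeta_{\rm nt}^2\lesssim1/n$ and $P(\mathcal E_1^c\cup\mathcal E_2^c)\lesssim1/(n\delta)$. On $\mathcal E_1$, $\hat\Lambda_j-\Lambda_j=M_j$ and $|1/\hat G_j-1/G_j|\lesssim\zeta_j$ for $j=\mathrm{tr},\mathrm{nt}$. On $\mathcal E_2$, $\tilde\Lambda_{\rm nt}-\Lambda_{\rm nt}=\tilde M$.*

*Proof.* Each $R(t)$ is binomial with $\lfloor n/3\rfloor$ trials. Its success probability $p$ satisfies $p\gtrsim\alpha+\delta$ for the treated and $p\gtrsim1$ for never-takers above the cutoff. Hence
$$
E\{I(R>0)/R\}\le2E\{1/(R+1)\}\lesssim\frac1{np},\qquad P(R=0)\le E\{1/(R+1)\}\lesssim\frac1{np}.
$$
The martingale isometry and Doob's inequality give the moment bounds. The bound on $1/\hat G_j$ holds because $\Lambda_j\le K$ and $x\mapsto e^{x\wedge K}$ is Lipschitz. ∎

The next lemma shows that dividing by the estimated gap requires no smoothness of the hazards.

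**Lemma 2.** *Let $\epsilon>0$. Let $f$ be nonrandom, with supremum norm and total variation at most $V$. Then*
$$
E\Big[I(\mathcal E_1)\Big|\int f(D\hat\beta-1)\,dt\Big|\Big]\lesssim V\{\eta+(n\delta\epsilon^2)^{-1/2}\}.
$$

*Proof.* If $n\delta\epsilon^2<1$, then $\hat\beta=0$ and the claim is immediate. Otherwise $J\asymp(n\delta\epsilon^2)^{1/2}$. Put
$$
D_k=J\int_{I_k}D,\qquad f_k=\int_{I_k}fD\Big/\int_{I_k}D,\qquad e_k=\hat D_k-D_k,
$$
and let $\hat\beta_k$ be the value of $\hat\beta$ on $I_k$. Since $D$ has constant sign, $|D_k|\ge\epsilon$, and $f_k$ lies between the infimum and supremum of $f$ on $I_k$. Therefore
$$
\Big|\int f(D\hat\beta-1)\,dt-\frac1J\sum_kf_k(D_k\hat\beta_k-1)\Big|\le\frac VJ .
$$

We claim that
$$
|D_k\hat\beta_k-1+e_k/D_k|\le6e_k^2/\epsilon^2. \tag{3}
$$
If $|\hat D_k|\ge\epsilon/2$, the left side equals $e_k^2/|D_k\hat D_k|\le2e_k^2/\epsilon^2$. If not, then $|e_k/D_k|\ge1/2$, and the left side is at most $1+|e_k/D_k|\le6e_k^2/D_k^2$. This proves (3).

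On $\mathcal E_1$, (2) gives $e_k=O(\epsilon\eta)+J\xi_k$, where $\xi_k$ is the increment of $M_{\rm tr}-M_{\rm nt}$ over $I_k$. The linear term is thus
$$
\frac1J\sum_k\frac{f_ke_k}{D_k}=O(V\eta)+\sum_k\frac{f_k\xi_k}{D_k}.
$$
By Lemma 1, the last sum has second moment $\lesssim V^2/(n\delta\epsilon^2)$. Also $E(J\xi_k)^2\lesssim J/(n\delta)$, so the remainder from (3) has expectation $\lesssim V\{\eta^2+J/(n\delta\epsilon^2)\}$. Substituting the order of $J$ completes the proof. ∎

## B Proof of the main results

### B.1 Upper bounds

**Lemma 3.** *Let $1/n\le h\le1$. There is an event $\mathcal E_3$, determined by the $W_i$ of Part 3, with $P(\mathcal E_3^c)\lesssim1/(nh)$. On this event, the local linear jump estimate for responses $V_i$ is $\sum_i\ell_iV_i$, where $\ell_i=0$ for $|W_i|>h$ and*
$$
\sum|\ell_i|\lesssim1,\qquad\sum\ell_i^2\lesssim\frac1{nh},\qquad\sum_{W_i\ge0}\ell_i(1,W_i)=-\sum_{W_i<0}\ell_i(1,W_i)=(1,0).
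$$

*Proof.* On either side, consider the kernel weighted Gram matrix of $(1,W_i/h)$, divided by $nh$. By Condition 1, its expectation has smallest eigenvalue $\gtrsim1$, and its entries have variance $\lesssim1/(nh)$. The number of observations in $[-h,h]$ has mean and variance $\lesssim nh$. By Chebyshev's inequality, outside an event of probability $\lesssim1/(nh)$, both matrices have bounded inverses and this number is $\lesssim nh$. Then $|\ell_i|\lesssim1/(nh)$, which gives the two bounds. The identities hold because least squares reproduces affine functions. ∎

*Proof of Theorem 1.* The error is at most $2$. We may therefore assume that $\rho\le1$ if $\theta=1$, and that $\kappa\le1$ and $\eta\le1/2$ if $\theta=0$. In both cases $n\delta\ge1$ and $nh\ge1$. Put
$$
(\sigma,v,b)=\begin{cases}(\epsilon,\ 1,\ h^s)&\text{if }\theta=1,\\ (1,\ 1/\epsilon,\ \alpha)&\text{if }\theta=0.\end{cases}
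$$
Let $\mathcal E=\mathcal E_1\cap\mathcal E_2\cap\mathcal E_3$ and $\Gamma=\sup_t|\hat\omega\hat\beta|$. On $\mathcal E_1$, (2) and Lemma 1 give
$$
|\hat\omega-\omega|\lesssim\epsilon\eta+\zeta_{\rm tr}+\zeta_{\rm nt}. \tag{4}
$$
If $\theta=0$, then $\Gamma\lesssim1/\epsilon$. If $\theta=1$, then either $\Gamma=0$, or $n\delta\epsilon^2\ge1$ and $\Gamma\lesssim1+(\zeta_{\rm tr}+\zeta_{\rm nt})/\epsilon$ on $\mathcal E_1$. In every case,
$$
E\{\Gamma I(\mathcal E_1)\}\lesssim v. \tag{5}
$$

Let $\hat\mu(w)$ be the mean of $\hat Y$ given Parts 1 and 2 and $W=w$. Write $r=r_{\rm nt}+I(w<0)r_0$. By (1), on $\mathcal E_2$,
$$
\hat\mu(w)=\int\frac{r_{\rm at}+I(w\ge0)r_1}{\hat G_{\rm tr}}\,dt+\theta\int\frac{r}{\hat G_{\rm nt}}\,dt+I(w<0)\int r_0\hat\omega\hat\beta D\,dt-\int r\hat\omega\hat\beta\,d\tilde M .
$$
Now use (2), (4), Lemma 1, the bound $|D\hat\beta|\le2K$ and the identity $r_0(\theta/G_{\rm nt}+\omega)=B_0$. On $\mathcal E_1\cap\mathcal E_2$, uniformly in $w$,
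$$
\begin{aligned}
\hat\mu(w)={}&m_{\rm at}(w)+\theta m_{\rm nt}(w)+I(w\ge0)m_1(w)+I(w<0)m_0(w)\\
&+I(w<0)\int r_0\omega(D\hat\beta-1)\,dt-\int r\hat\omega\hat\beta\,d\tilde M\\
&+O\{\delta\epsilon\eta+(\alpha+\delta)\zeta_{\rm tr}+\zeta_{\rm nt}\}.
\end{aligned}
\tag{6}
$$
We apply the weights of Lemma 3 to each part of (6). All expectations in the following list are restricted to $\mathcal E$.

(a) The first line gives $m_1(0)-m_0(0)+O(\delta h^2+b)$. The complier terms are handled by Condition 4. If $\theta=1$, then $m_{\rm at}+m_{\rm nt}$ is within $O(h^s)$ of an affine function on $[-h,h]$, and the weights annihilate affine functions. If $\theta=0$, we use $m_{\rm at}\le K\alpha$.

(b) For the first integral, condition on the $W_i$ of Part 3 and put
$$
f=(1-\theta G_{\rm co}/G_{\rm nt})\sum_{W_i<0}\ell_iB_0(\cdot|W_i).
$$
Each $B_0(\cdot|w)$ is monotone and at most $K\delta$. The first factor has supremum norm and Lipschitz constant $\lesssim\sigma$. So Lemma 2 applies with $V\lesssim\delta\sigma$, and the expected absolute contribution is $\lesssim\delta\sigma\eta+vn^{-1/2}$. If $\epsilon=0$, then $\theta=1$ and $f=0$.

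(c) The martingale $\tilde M$ is independent of Parts 1 and 3. By Lemma 1 and (5), the second integral contributes $\lesssim vn^{-1/2}$ in expected absolute value.

(d) The last line has expectation $\lesssim\delta\epsilon\eta+n^{-1/2}$, by Lemma 1.

It remains to bound $\sum\ell_i\{\hat Y_i-\hat\mu(W_i)\}$. Given Parts 1 and 2 and the $W_i$, its terms are independent and centered, and $|\hat Y_i|\lesssim1+\Gamma\{1+\tilde\Lambda_{\rm nt}(1)\}$. The variable $\tilde\Lambda_{\rm nt}(1)$ is independent of Part 1 and has mean at most $K$. By (5), the sum has expected absolute value $\lesssim v(nh)^{-1/2}$ on $\mathcal E$. Altogether,
$$
E\{I(\mathcal E)|\hat\tau^Y-\tau\pi_{\rm co}(0)|\}\lesssim\delta h^2+b+\delta\sigma\eta+v(nh)^{-1/2}. \tag{7}
$$

Since $E(Z|W=w)=\pi_{\rm at}(w)+I(w\ge0)\pi_{\rm co}(w)$ and $Z$ is bounded, the argument of (a) gives the same bound for $\hat\tau^Z-\pi_{\rm co}(0)$. Because $\pi_{\rm co}(0)\ge\delta/K$ and $|\tau|\le1$,
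$$
|\hat\tau_\theta-\tau|\le\frac K\delta\{|\hat\tau^Y-\tau\pi_{\rm co}(0)|+|\hat\tau^Z-\pi_{\rm co}(0)|\}.
$$
The event $\mathcal E^c$ adds at most $2P(\mathcal E^c)\lesssim(nh)^{-1/2}/\delta$ to the risk.

If $\theta=1$, then $h^2\le h^s=(nh)^{-1/2}=\delta\rho$. If $\theta=0$, then $h^2=(nh)^{-1/2}/(\delta\epsilon)=\kappa$ and $\alpha/\delta\le2\eta$. Dividing (7) by $\delta$ gives the two bounds. ∎

### B.2 Lower bounds

Let $P$ and $P^*$ be two laws with effects $\tau$ and $\tau^*$, and let $\chi^2$ be the chi-square divergence of $P^*$ from $P$ for one observation. Every estimator has mean absolute error at least
$$
|\tau^*-\tau|\,e^{-n\chi^2}/8 \tag{8}
$$
under one of them. This is Le Cam's two-point bound (Tsybakov, 2009, Theorem 2.2), combined with the fact that $\chi^2$ dominates the Kullback–Leibler divergence.

**The base law.** Under $P$, $W$ is uniform, $\pi_{\rm co}=\delta$ and $\pi_{\rm at}=\alpha$. The hazards are $\lambda_{\rm at}=\lambda_{\rm nt}=1$ and $\lambda_{\rm co}=1+2\epsilon$. On $[0,1]$, let
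$$
S_0(t)=e^{-t},\qquad S_1(t)=e^{-t-(t-1/2)_+}.
$$
Set $B_{\rm at}=\alpha S_0$, $B_{\rm nt}=(1-\alpha-\delta)S_0$ and $B_z=\delta S_z$. In all laws below, the two potential responses are equal for noncompliers and conditionally independent for compliers. Then $P\in\mathcal P^S$.

The alternatives keep the law of $(W,U)$ and the hazards $\lambda_{\rm at},\lambda_{\rm nt}$. We use three facts about them.

*Validity.* Suppose a perturbation of $B_j$ vanishes at $t=0$, and its Lipschitz constant in $t$ is a sufficiently small multiple of the share of that type. Then $B_j$ remains decreasing, and the conditional probability of $Y=1$ remains above $1/10$. So the perturbed function defines a law satisfying Conditions 1 and 2.

*Divergence.* Fix a cell $(Z,W)=(z,w)$, and let $r$ be the sum of the at-risk functions of the types in it. Let $e=r_z(\lambda_{\rm co}-1)$ if the cell contains compliers, and $e=0$ otherwise. The observed data in the cell have censoring subdensity $r+e$, failure subdensity $-\partial_tr-r-e$, and an atom $r(1)$ at $1$. Thus $(r,e)$ determines their law.

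Under $P$, these three quantities are $\gtrsim1$ in untreated cells and $\gtrsim\alpha$ in treated cells. Suppose that $r$, $\partial_tr$ and $e$ change by $O(d)$ for $w$ in an interval of length $u$. The contribution to $\chi^2$ is then $\lesssim ud^2$ for untreated cells and $\lesssim ud^2/\alpha$ for treated cells.

*Smoothness.* Fix a smooth $\psi:\mathbb R\to[0,1]$ that equals $1$ near $0$ and vanishes outside $(-1,1)$. Put
$$
\psi_u^-(w)=\psi\{\min(w,0)/u\},\qquad\psi_u^+(w)=\psi\{\max(w,0)/u\}.
$$
These functions are smooth, with Hölder constants of order $s$ that are $\lesssim u^{-s}$. Let $u_n=n^{-1/(2s+1)}$, so that
$$
u_n^s=\delta\rho,\qquad nu_n(\delta\rho)^2=1. \tag{9}
$$

Below, $c>0$ is a sufficiently small constant.

**Lemma 4.** $\mathcal R_n\ge\mathcal R_n^S\gtrsim\min\{1,\rho,\kappa\}$, *and* $\mathcal R_n^{\rm unc}\gtrsim\min\{1,\rho\}$.

*Proof.* Let $y=\min\{1,\rho,\kappa\}$ and $u=y^{1/2}$. Keep $\lambda_{\rm co}$, $r_1$ and $r_{\rm at}$, and set
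$$
r_0^*=r_0+cy\delta t\,\psi(w/u),\qquad r_{\rm nt}^*=r_{\rm nt}-cy\delta t\,\{\psi_u^-(w)+\psi_{u_n}^+(w)-1\}.
$$
These perturbations are valid. The second derivative of $B_0^*$ in $w$ is $\lesssim cy\delta/u^2=c\delta$. By (9), the Hölder constant of $B_{\rm nt}^*$ is $\lesssim cy\delta(u^{-s}+u_n^{-s})\lesssim c$. Hence $P^*\in\mathcal P^S$. Also
$$
|\tau^*-\tau|=cy\int\frac{t}{G_{\rm co}(t)}\,dt\ge\frac{cy}2 .
$$

Treated cells are unchanged. In untreated cells with $w<0$, the two changes in $r$ cancel, and $e$ changes by $O(\epsilon y\delta)$ on $(-u,0)$. In untreated cells with $w\ge0$, the change is $O(y\delta)$ on $[0,u_n)$. Therefore
$$
n\chi^2\lesssim n\delta^2\epsilon^2y^{5/2}+nu_n(y\delta)^2\le2,
$$
and (8) gives the first claim.

For uncensored data, take $y=\min\{1,\rho\}$ and add the same two perturbations to $B_0$ and $B_{\rm nt}$ instead. The law of $(Y,Z,W)$ then changes only on $0\le w<u_n$. So $n\chi^2\lesssim nu_n(y\delta)^2\le1$, while $|\tau^*-\tau|=cy/2$. ∎

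The next construction changes the compliers' censoring law without changing any cell in which compliers are observed.

**Lemma 5.** $\mathcal R_n\gtrsim\epsilon\eta+\min\{\eta,\rho\}$. *If $\alpha\ge\alpha_0>0$, then also $\mathcal R_n^S\gtrsim\min\{1,\rho\}$, with a constant that depends on $\alpha_0$.*

*Proof.* We may assume $\alpha>0$. Fix a smooth, nonzero $\varphi\ge0$ with compact support in $(0,1/2)$ or in $(1/2,1)$, and put
$$
k(t)=\varphi'(t)e^{2\epsilon t}/S_1(t).
$$
For $0<x\le c\eta$ and widths $u_{\rm at},u_{\rm nt}\le1$, define
$$
\lambda_{\rm co}^*=1+\frac{2\epsilon}{1+xk},\qquad r_z^*=(1+xk)r_z\quad(z=0,1),
$$
$$
r_{\rm at}^*=r_{\rm at}-xkr_1\psi_{u_{\rm at}}^-(w),\qquad r_{\rm nt}^*=r_{\rm nt}-xkr_0\psi_{u_{\rm nt}}^+(w).
$$
For small $c$ we have $|xk|\le1/2$. The new gap then lies in $[\epsilon,4\epsilon]$, so Condition 3 holds. The new complier functions are
$$
B_z^*(t)=\delta S_z(t)\{1+xk(t)\}\exp\Big(-2\epsilon x\int_0^t\frac{k}{1+xk}\Big). \tag{10}
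$$
They do not depend on $w$, so Condition 4 holds. Every perturbation of a $B_j$ vanishes at $t=0$ and has Lipschitz constant $\lesssim x\delta\le c\min(\alpha,\delta)$. Hence all are valid.

Compliers appear in the treated cells with $w\ge0$, where $\psi^-_{u_{\rm at}}=1$, and in the untreated cells with $w<0$, where $\psi^+_{u_{\rm nt}}=1$. In both, the changes in $r$ cancel. Also $e^*=(1+xk)r_z\cdot2\epsilon/(1+xk)=e$. So these cells are unchanged, and the remaining cells give
$$
n\chi^2\lesssim n(x\delta)^2(u_{\rm at}/\alpha+u_{\rm nt}). \tag{11}
$$
A width equal to $1/n$ contributes at most $1$ to the right side. Finally, $m_{\rm at}^*=m_{\rm at}$, because $\int kr_1/G_{\rm at}=\delta\int\varphi'=0$.

*Support in $(0,1/2)$.* Here $S_0=S_1$ on the support of $k$, so $m_{\rm nt}^*=m_{\rm nt}$ as well. Condition 5 thus holds for any widths. Since $S_1-S_0$ vanishes on $[0,1/2]$, (10) gives
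$$
\tau^*=\tau\exp\Big(-2\epsilon x\int\frac{k}{1+xk}\Big),\qquad\tau=\int(S_1-S_0)<0 .
$$
Integration by parts gives $\int k=-(1+2\epsilon)\int\varphi e^{(1+2\epsilon)t}\le-\int\varphi$. Also $\int k/(1+xk)=\int k+O(x)$. For small $c$, it follows that
$$
|\tau^*-\tau|\gtrsim\epsilon x. \tag{12}
$$
Taking $x=c\eta$ and $u_{\rm at}=u_{\rm nt}=1/n$ in (8) and (11) yields $\mathcal R_n\gtrsim\epsilon\eta$.

*Support in $(1/2,1)$.* Here $S_0/S_1=e^{t-1/2}$ on the support of $k$. By (10),
$$
\tau^*-\tau=x\int(1-e^{t-1/2})\varphi'\,dt+O(\epsilon x)=x\int\varphi e^{t-1/2}\,dt+O(\epsilon x).
$$
So there is a constant $\epsilon_0>0$ such that
$$
|\tau^*-\tau|\gtrsim x\qquad\text{for }\epsilon\le\epsilon_0. \tag{13}
$$
Take $x=c\min\{\eta,\rho\}$, $u_{\rm at}=1/n$ and $u_{\rm nt}=u_n$. By (9), the Hölder constant of $m_{\rm nt}^*$ is $\lesssim x\delta u_n^{-s}\le c$, and (11) is bounded. Hence $\mathcal R_n\gtrsim\min\{\eta,\rho\}$ for $\epsilon\le\epsilon_0$. For $\epsilon>\epsilon_0$, this already follows from $\mathcal R_n\gtrsim\epsilon\eta$.

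For the last claim, take $x=c\min\{\eta,\rho\}$ and $u_{\rm at}=u_{\rm nt}=u_n$. By (9), each $B_{\rm at}^*(t|\cdot)$ and $B_{\rm nt}^*(t|\cdot)$ has Hölder constant $\lesssim c$, so $P^*\in\mathcal P^S$. By (11), $n\chi^2\lesssim1/\alpha_0$. Use (13) if $\epsilon\le\epsilon_0$ and (12) otherwise, and note that $\eta\ge2\alpha_0$. ∎

### B.3 Proofs of the remaining results

*Proof of Theorem 2.* Theorem 1 and the trivial bound give
$$
\mathcal R_n\lesssim\min\{1,\rho+\epsilon\eta,\kappa+\eta\}\le\epsilon\eta+\min\{1,\rho,\kappa+\eta\}.
$$
Lemmas 4 and 5 give the reverse inequality, because
$$
\min\{1,\rho,\kappa+\eta\}\le\min\{1,\rho,\kappa\}+\min\{\rho,\eta\}.
$$
For uncensored data, use the same ratio estimator with $\hat Y=Y$ and $h=u_n$. By Lemma 3 and step (a) in the proof of Theorem 1, both jumps have error $\lesssim h^s+(nh)^{-1/2}=2\delta\rho$. Lemma 4 gives the matching lower bound. ∎

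*Proof of Corollary 1.* If $\alpha\le\delta\rho$, then $\eta\le\min\{1,\rho\}$, so $\epsilon\eta$ is at most the minimum in Theorem 2. If $\alpha\ge\delta\rho$, then $\eta\ge\rho/(1+\rho)\ge\min\{1,\rho\}/2$, so that minimum is of order $\min\{1,\rho\}$. ∎

*Proof of Theorem 3.* The lower bounds are in Lemmas 4 and 5, and the upper bound $\kappa+\eta$ is in Theorem 1. It remains to show that $\mathcal R_n^S\lesssim\rho$. We isolate the compliers by subtraction, in the spirit of Frangakis and Rubin (1999).

For $P\in\mathcal P^S$, let $F_P=(r_0,r_1,H)$, evaluated at $w=0$, where $H(t)=\int_0^tr_1\lambda_{\rm co}$. Use the norm
$$
\|F\|=\|r_0\|_{L^1}+\|r_1\|_{L^1}+|r_1(0)|+\|H\|_\infty .
$$
The components of $F_P$ at $t$ are the jumps of the regression functions of
$$
-(1-Z)I(\tilde Y\ge t),\qquad ZI(\tilde Y\ge t),\qquad ZN(t).
$$
Estimate them with the weights of Lemma 3 and $h=u_n$, and call the result $\hat F$. On $\mathcal E_3$, the definition of $\mathcal P^S$ bounds the bias by $O(h^s)$, uniformly in $t$.

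For the random part, condition on the $W_i$ and symmetrize with independent random signs. Once the subjects are ordered by $\tilde Y_i$, each symmetrized process is a sequence of partial sums. By Doob's inequality, its expected supremum is $\lesssim(\sum\ell_i^2)^{1/2}$. Hence
$$
E\{I(\mathcal E_3)\|\hat F-F_P\|\}\lesssim\delta\rho .
$$

Next, $\tau$ is recovered from $F_P$ through
$$
\Lambda_{\rm co}(t)=\int_0^t\frac{dH}{r_1},\qquad\tau=\frac1{r_1(0)}\int(r_1-r_0)e^{\Lambda_{\rm co}}\,dt .
$$
For two laws $P,P^*\in\mathcal P^S$,
$$
\Lambda_{\rm co}(t)-\Lambda_{\rm co}^*(t)=\int_0^t\frac{d(H-H^*)}{r_1}+\int_0^t\Big(\frac1{r_1}-\frac1{r_1^*}\Big)dH^*.
$$
The functions $r_1,r_1^*$ are monotone and of order $\delta$, and $H^*$ has density $\lesssim\delta$. Integrating the first term by parts shows that the right side is $O(\|F_P-F_{P^*}\|/\delta)$. Therefore
$$
|\tau(P)-\tau(P^*)|\le(L/\delta)\|F_P-F_{P^*}\|
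$$
for a constant $L$ that depends only on $K$.

Let $\hat\tau$ be
$$
\inf_{Q\in\mathcal P^S}\{\tau(Q)+(L/\delta)\|\hat F-F_Q\|\},
$$
clipped to $[-1,1]$. The set of all $F_Q$ is separable in this norm, so $\hat\tau$ is measurable. The Lipschitz bound gives $|\hat\tau-\tau(P)|\le(L/\delta)\|\hat F-F_P\|$. Since $P(\mathcal E_3^c)\lesssim\rho$, the risk is $\lesssim\rho$. ∎

## References

Andersen, P. K., Borgan, Ø., Gill, R. D. and Keiding, N. (1993). *Statistical Models Based on Counting Processes*. Springer.

Angrist, J. D., Imbens, G. W. and Rubin, D. B. (1996). Identification of causal effects using instrumental variables. *Journal of the American Statistical Association* **91**, 444–455.

Cho, Y., Hu, C. and Ghosh, D. (2019). Analysis of regression discontinuity designs using censored data. arXiv:1908.03646.

Crommen, G., Beyhum, J. and Van Keilegom, I. (2025). Estimation of the complier causal hazard ratio under dependent censoring. arXiv:2504.02096.

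Ding, P., Geng, Z., Yan, W. and Zhou, X.-H. (2011). Identifiability and estimation of causal effects by principal stratification with outcomes truncated by death. *Journal of the American Statistical Association* **106**, 1578–1591.

Fan, J. and Gijbels, I. (1994). Censored regression: local linear approximations and their applications. *Journal of the American Statistical Association* **89**, 560–570.

Feir, D., Lemieux, T. and Marmer, V. (2016). Weak identification in fuzzy regression discontinuity designs. *Journal of Business and Economic Statistics* **34**, 185–196.

Frangakis, C. E. and Rubin, D. B. (1999). Addressing complications of intention-to-treat analysis in the combined presence of all-or-none treatment-noncompliance and subsequent missing outcomes. *Biometrika* **86**, 365–379.

Hahn, J., Todd, P. and Van der Klaauw, W. (2001). Identification and estimation of treatment effects with a regression-discontinuity design. *Econometrica* **69**, 201–209.

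Jiang, Z. and Ding, P. (2021). Identification of causal effects within principal strata using auxiliary variables. *Statistical Science* **36**, 493–508.

Kennedy, E. H. and Small, D. S. (2017). Paradoxes in instrumental variable studies with missing data and one-sided noncompliance. arXiv:1705.00506.

Leurgans, S. (1987). Linear models, random censoring and synthetic data. *Biometrika* **74**, 301–309.

Liu, B., Wruck, L. and Li, F. (2023). Principal stratification with time-to-event outcomes. arXiv:2301.07672.

Mealli, F. and Pacini, B. (2013). Using secondary outcomes to sharpen inference in randomized experiments with noncompliance. *Journal of the American Statistical Association* **108**, 1120–1131.

Noack, C. and Rothe, C. (2024). Bias-aware inference in fuzzy regression discontinuity designs. *Econometrica* **92**, 687–711.

Rubin, D. and Van der Laan, M. J. (2007). A doubly robust censoring unbiased transformation. *International Journal of Biostatistics* **3**, Article 4.

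Schuessler, M., Sverdrup, E., Tibshirani, R. and Wager, S. (2026). Nonparametric regression discontinuity designs with survival outcomes. arXiv:2604.03502.

Stone, C. J. (1980). Optimal rates of convergence for nonparametric estimators. *Annals of Statistics* **8**, 1348–1360.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.
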